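# Running the Launch on Half of the Advertisers: Ad-side A/B Testing in Auto-bidding Markets with Diffuse Competition

Claude

*Autonomous unpublished manuscript*

## Abstract

An ad-side A/B test gives a new product to a random half of the advertisers. They then adapt to rivals who would have behaved differently after a full launch, and the test can get even the sign of the effect wrong. Li and Tang proposed that a design should make each arm behave as if everybody had its variant, and left open how to guarantee this.

We give such a design for first and second price auctions. Advertisers may be arbitrary adaptive black boxes, provided that each reacts only to its own value and spend reports, which the platform sets. We assume that competition is *diffuse*, even when reports are slightly perturbed: each advertiser contends for at most one unit of money per episode, and any two for at most $h$ in common. Then, with high probability, $T$ episodes of the experiment coincide on the treated advertisers with a run of the fully launched market in which every report is off by $\tilde O((hT)^{1/4})$. The design thus works for nearly $1/h$ episodes. In some markets every design fails within $\tilde O(1/h^2)$ episodes.

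With first price auction and equilibrium multipliers bounded away from zero, the design and a standard pacing rule recover the equilibrium revenue of the launch at a polynomial rate. With second price auction, there are diffuse ROI-constrained markets whose equilibrium revenue no experiment on 90% of the advertisers can reliably estimate within 5%.

## 1 Introduction

Advertising platforms decide what to launch by experiment. Many changes, such as a new campaign type or a tool that suggests targets, act on an advertiser as a whole. They must be tested by randomizing advertisers, and the platform never learns how the untreated ones would have responded.

Auto-bidding makes this missing information costly. A treated bidder that meets the wrong rivals wins the wrong goods at the wrong prices. It then adjusts its bids, its rivals adjust theirs, and the experiment drifts away from the launch.

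Li and Tang [2024] exhibit this problem in their study of ROI-constrained markets. In one simulation, a naive ad-side test reports a revenue gain of 13.49% for a variant whose true effect is −0.29%. They suggest that each arm should be made to behave as it would if the other arm had the same variant, and observe that it is unclear how to arrange this for strategic bidders. Their boosted design, which balances the numbers of auctions won, is a heuristic supported by simulation. We show that their principle can be implemented with a proof, without any model of the bidding algorithms or the value distribution.

### 1.1 Ad-side A/B Testing and Related Works

Interference between the arms of marketplace experiments is well documented [Blake and Coey, 2014]. Existing remedies fall broadly into two groups.

The first group applies both variants to every participant. This includes budget-split designs [Liu et al., 2020], their analysis in first price markets [Liao and Kroer, 2023], and counterfactual rankings [Ha-Thuc et al., 2020]. It is unavailable when an advertiser can receive only one variant.

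The second group exploits a model of the market. Munro et al. [2021] study independently drawn units that interact through a fixed number of prices. Johari et al. [2022] use a mean-field model, and Shirani and Bayati [2024] a random interference matrix. Recent papers study which side to randomize [Johari and Murthy, 2026] and how to reduce the bias of two-sided designs [Chawla and Syrgkanis, 2026]. To our knowledge, no earlier design has a guarantee for arbitrary valuations, arbitrarily many goods and unknown adaptive bidders together.

Our tools come from two other areas. Alternating weights for extrapolating from half of a population go back to Good and Toulmin [1956]. Their binomial smoothing is due to Efron and Thisted [1976] and Orlitsky et al. [2016]. The use of noise to protect a sample against adaptive queries is due to Dwork et al. [2015] and Bassily et al. [2016]. Lemma 2 is a version of their transfer principle for unequal sensitivities, proved by a moment argument in the style of Chatterjee [2007]. Kearns et al. [2014] use noisy feedback in large games for a different purpose, with all players observed.

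### 1.2 Missing Rivals and Ghost Advertisers

Suppose that $r$ rivals would outbid advertiser $i$ after the launch, and that $a$ of them are treated. If $r=0$, then $(-1)^a=1$. Otherwise $(-1)^a$ is a fair sign. So $(-1)^a$ is an unbiased estimate of whether $i$ would win, and it uses treated bids only. Our design computes each advertiser's report from such signs.

This argument needs bids that are independent of the assignment. After one episode they are not, because bids respond to reports. Bounding the drift step by step would require continuous bidding algorithms, and would still lose a factor exponential in time. Auto-bidding dynamics can indeed be chaotic [Anagnostides et al., 2026].

We instead imagine a *ghost* of every untreated advertiser, which follows that advertiser's treated policy and receives reports by the same rule. Nobody's report depends on a ghost, so the platform never has to compute one. The ghosts and the treated advertisers together form a complete market. A little noise in the reports keeps this market from learning which of its members are ghosts, and the signs then remain nearly fair.

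### 1.3 Contributions

- For diffuse markets with arbitrary report-driven policies, the experiment is, with high probability, exactly the treated part of a launch with report errors $\tilde O((hT)^{1/4})$. It also estimates any fixed bounded per-advertiser metric of that launch (Theorem 1).
- No design can offer this guarantee in all diffuse markets beyond $\tilde O(1/h^2)$ episodes, even for a small constant error (Theorem 2).
- Whether a slightly perturbed launch predicts the exact equilibrium depends on the auction format. For first price markets with budgets and multipliers bounded away from zero, it does (Theorem 3). For second price markets, no experiment can do so in general (Theorem 4).

## 2 Markets and Experiments

A market has $n$ advertisers and runs for $T$ episodes of $m$ goods each. We describe it under the treatment.

In each episode, advertiser $i$ has a value $v_{i,j}\ge0$ and a bid $b_{i,j}\ge 0$ for good $j$. We call the collection of these numbers a *profile*. Zero bids are ignored, and the rest are ranked with ties broken by index. The top bidder wins and pays either its own bid (first price) or the highest other bid, which is zero if there is none (second price). The *outcome* $o_i\in\mathbb R^2$ consists of the total value won by $i$ and its total payment.

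After episode $t$, advertiser $i$ receives a *report* $y_i^t\in\mathbb R^2$. Its *policy* is an arbitrary measurable map from its own past reports to its next values and bids. Random seeds, which may be shared, are fixed in advance and independently of the experiment. Policies include PID controllers, non-uniform bidding, and revisions of targets or budgets.

**Definition 1.** An **$\varepsilon$-launch** is a sequence of reports to all advertisers such that, when everybody follows its policy, $\|y_i^t-o_i^t\|_\infty\le\varepsilon$ for all $i$ and $t$.

The true launch is the unique $0$-launch.

**Definition 2.** In an experiment, $z$ is uniform on $\{0,1\}^n$, and advertiser $i$ is *treated* if $z_i=1$. Treated advertisers follow their policies. A **design** observes their values and bids and chooses their reports. It has no other access to the policies. The experiment **extends** to an $\varepsilon$-launch if that launch gives every treated advertiser exactly the reports it received.

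If one untreated rival decides all the auctions of $i$, nothing in the data reveals the right report for $i$. The next definition excludes this.

**Definition 3.** The *contenders* $C_j$ for good $j$ are its $K$ highest positive bidders, or all of them if there are fewer. Let $w_j=\max_{i\in C_j}\max(v_{i,j},b_{i,j})$. A profile is **$(K,h)$-diffuse** if, for all $i\neq k$,
$$\sum_{j:\,i\in C_j}w_j\le1\qquad\text{and}\qquad h_{i,k}:=\sum_{j:\,i,k\in C_j}w_j\le h .$$

The first condition fixes the unit of money. As an example, suppose that each advertiser is eligible for at most $G$ goods, any two share at most $hG$ goods, and bids and values are at most $1/G$. Then every profile is diffuse. The definition also allows everybody to bid on everything, since only the top $K$ bids count and $K$ will be logarithmic.

## 3 Simulating the Launch

### 3.1 The Ghost Design

Fix $h,\delta\in(0,1)$. Let $\ell$ be the least even integer that is at least $\max\{4,\ln(6nmT/(\delta h))\}$, and put
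$$K=100\ell,\qquad \sigma=(K^3hT)^{1/4},\qquad \varepsilon=70\,\sigma\sqrt\ell. \tag{1}$$
The notation $\tilde O$ hides powers of $\ell$. Define the smoothed sign
$$g(a)=(-1)^a\Pr[\mathrm{Bin}(\ell,3/4)\ge a].$$
Thus $g(0)=1$, $|g|\le1$, and $g(a)=0$ for $a>\ell$.

For a treated advertiser $i$ with $b_{i,j}>0$, let $a_{i,j}$ be the number of treated rivals ranked above $i$ on good $j$. Let $a_{i,j}(s)$ be the number of treated rivals who bid more than $s$. The **ghost design** credits $i$ with the value $v_{i,j}\,g(a_{i,j})$ and the payment
$$b_{i,j}\,g(a_{i,j})\quad\text{(first price)},\qquad b_{i,j}\,g(a_{i,j})-\int_0^{b_{i,j}}g(a_{i,j}(s))\,ds\quad\text{(second price)}. \tag{2}$$
It sums each of the two quantities over the goods, adds independent $N(0,\sigma^2)$ noise to each sum, and reports the result.

A *metric* is a family of measurable functions $\phi_i$, each mapping the report history of advertiser $i$ to $[-1,1]$. Examples are normalized spend and the indicator that a campaign meets its ROI target.

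**Theorem 1.** *Consider first or second price auction with arbitrary policies and the parameters in (1). Suppose that $\varepsilon\le1$ and that every profile of every $\varepsilon$-launch is $(K,h)$-diffuse. Fix a metric. With probability at least $1-\delta$, the experiment run by the ghost design extends to an $\varepsilon$-launch in which*
$$\Big|\frac2n\sum_{i:\,z_i=1}\phi_i-\frac1n\sum_{i=1}^n\phi_i\Big|\le\varepsilon+6\sqrt{\ell/n}.$$

The proof is in Appendix A. Changing $z_k$ moves the report of $i$ by $O(h_{i,k})$, and $\sum_i h_{i,k}^2\le Kh$. So the entire history carries only $O(KhT/\sigma^2)$ information about $z_k$. This biases each report by $\tilde O(\sqrt{hT}/\sigma)$, and $\sigma$ is chosen to balance that bias against the noise.

The theorem needs no continuity, convergence or uniqueness of equilibrium. It recovers whatever is robust about the launch. If the average of a metric varies by at most $\eta$ over all $\varepsilon$-launches, the experiment finds its true value within $\eta+\varepsilon+6\sqrt{\ell/n}$.

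### 3.2 A Limit on the Horizon

The error in Theorem 1 is small until $T$ is nearly $1/h$. Some polynomial limit is unavoidable.

**Theorem 2.** *For either auction format and every large $n$, there is a distribution over markets with $n$ advertisers and $T=O(n^2\log^2n)$ episodes such that:*

- *every good has at most two bidders, and every profile that the policies can produce is $(K,\frac1{n-1})$-diffuse for all $K$;*
- *for every design, the probability that the experiment extends to a $0.001$-launch is $o(1)$.*

The proof is in Appendix B. It adapts the fingerprinting attacks of Hardt and Ullman [2014] and Steinke and Ullman [2015]. Those attacks need a central analyst, whereas our design can give each advertiser a different answer. The advertisers overcome this by running randomized agreement [Rabin, 1983] through the auctions. Each then tests whether the agreed answers are correlated with its own bids, and stops revealing information if they are.

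## 4 Practical Properties of the Design

**Delivering the reports.** A platform that operates the auto-bidders can feed the reports to them directly. It can also back the reports with real outcomes. In auctions restricted to treated advertisers, each of them wins a superset of what it wins in the $\varepsilon$-launch of Theorem 1. By throttling these wins and adjusting the bill, the platform can deliver a value and a payment within $\varepsilon$ of every report.

**The control arm.** The control group is also a uniformly random half. The same design therefore applies to it, under the corresponding diffuseness assumption. Both arms can receive computed reports at once, although the goods may not suffice to deliver both.

**Other auction formats.** Suppose that each good has at most $\Delta\le K$ positive bids. Take any auction rule, such as GSP or VCG, for which the outcome $o_{i,j}(U)$ of $i$ against a set $U$ of rivals lies in $[0,w_j]^2$. If $S$ is the set of treated rivals, credit $i$ with
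$$\sum_{U\subseteq S}2^{|U|}(-1)^{|S\setminus U|}\,o_{i,j}(U).$$
For a fixed profile, the expected coefficient of $o_{i,j}(U)$ is one if $U$ contains all rivals and zero otherwise. Each coordinate of the sum is at most $3^{\Delta-1}w_j$ in absolute value. The proof of Theorem 1 then applies with $\sigma$ and $\varepsilon$ multiplied by $3^\Delta$.

**Limitations.** Errors are measured on the scale of the largest advertiser. The constants are not optimized, and we have not tested the design on real data.

## 5 First Price Auction versus Second Price Auction

Li and Tang regard ad-side bias as a problem shared by both formats. Theorem 1 treats both alike, but the formats differ when the target is the exact equilibrium.

Consider first price auction with fixed valuations, discounted by the ROI targets, and per-episode budgets $B_i\in(0,1]$. A *pacing equilibrium* [Conitzer et al., 2022] has multipliers $\alpha_i^*\in(0,1]$ and prices $p_j^*=\max_i\alpha_i^*v_{i,j}$. Each good is divided among its highest bidders. Advertiser $i$ pays $P_i^*\le B_i$, with equality if $\alpha_i^*<1$. The revenue is $R^*=\sum_jp_j^*$.

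Let advertiser $i$ bid $e^{\theta_i^t}v_{i,j}$, where $\theta_i^1=0$ and
$$\theta_i^{t+1}=\mathrm{Proj}_{[-D,0]}\Big(\theta_i^t+\tfrac{D}{\sqrt T}\,(B_i-\hat P_i^t)\Big). \tag{3}$$
Here $D>0$, and $\hat P_i^t$ is the reported payment.

**Theorem 3.** *Suppose that the hypotheses of Theorem 1 hold for first price auction with the policies (3), and that $\alpha_i^*\ge e^{-D}$ for all $i$. Let $\hat R=\frac2T\sum_t\sum_{i:z_i=1}\hat P_i^t$ under the ghost design. With probability at least $1-\delta$,*
$$\frac{|\hat R-R^*|}{n}\le\sqrt{D\big(\varepsilon+3/\sqrt T\big)}+3\varepsilon+12\sqrt{\ell/n}.$$
*For fixed $D$ and $T=\lceil h^{-1/3}\rceil$, this is $\tilde O(h^{1/12}+n^{-1/2})$.*

The proof is in Appendix C. It allows ties and needs no smoothness of the valuations.

For second price auction we use the *auto-bidding equilibrium* of Li and Tang, which they prove always exists. Advertiser $i$ bids $\alpha_iv_{i,j}$ with $\alpha_i\in[1,A]$. Each good is divided among its highest bidders at the second price. Every advertiser pays at most its acquired value, with equality unless $\alpha_i=A$.

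**Theorem 4.** *Let $A=3$. For infinitely many $n$, there is a distribution over ROI-constrained second price markets with $n$ advertisers such that:*

- *the treatment scales each advertiser's known valuations by a hidden factor in $[0.99,1.01]$;*
- *the profile is $(K,O(1/n))$-diffuse for all $K$ and all multipliers;*
- *all equilibria of the launched market have the same revenue, which is $\Theta(n)$;*
- *no procedure that learns the factors of at most $0.9n$ adaptively chosen advertisers can estimate this revenue within 5% with probability above $1/2+o(1)$.*

The proof is in Appendix D. It uses the effect behind Li and Tang's PPAD-hardness reduction. A tiny change in losing bids changes the sign of a winner's ROI slack, which moves its multiplier by a constant. This is why a guarantee for both formats has to speak of perturbed launches.

Theorem 1 remains informative for second price markets. Let $\phi_i$ indicate that the last report of $i$ violates its equilibrium condition by more than an additive tolerance. With high probability, if no treated advertiser violates it, then neither do most ghosts. Convergence of the experiment thus certifies an approximate equilibrium of the whole market, up to a small fraction of the advertisers.

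## 6 Conclusion

When competition is diffuse, half of the advertisers can be made to experience a slightly perturbed full launch, whatever algorithms they use to respond to their reports. The longest horizon for which this can be guaranteed lies between $1/h$ and $1/h^2$, up to logarithms. We leave open its exact order, the best rate in Theorem 3, and the treatment of markets whose advertisers differ greatly in size.

## A Proof of Theorem 1 (Guarantee of the Ghost Design)

We first bound the bias of $g$, and then the effect of adaptivity.

**Lemma 1.** *If $a\sim\mathrm{Bin}(r,1/2)$, then $\big|\mathbb E\,g(a)-\mathbf 1[r=0]\big|\le2^{-\ell}$.*

*Proof.* The case $r=0$ is immediate. Let $r\ge1$ and $L\sim\mathrm{Bin}(\ell,3/4)$. Then
$$\mathbb E\,g(a)=2^{-r}\,\mathbb E\sum_{x\le L}(-1)^x\binom rx=2^{-r}\,\mathbb E\Big[(-1)^L\binom{r-1}L\Big].$$
The last expectation is the constant term of the Laurent polynomial
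$$(1+u)^{r-1}\,\mathbb E(-1/u)^L=(1+u)^{r-1}\Big(\frac{u-3}{4u}\Big)^\ell .$$
The circle $|u+1|=2$ encloses the origin and has length $4\pi$. On it, $|u|\ge1$ and $|u-3|=2|u|$. Cauchy's formula therefore bounds the constant term in absolute value by $2\cdot2^{r-1}2^{-\ell}$. ∎

**Lemma 2.** *Let $z$ be uniform on $\{0,1\}^n$. Let $Y=(Y^1,\dots,Y^T)$ be generated by*
$$Y^t=\Phi_t(Y^{<t},z)+\sigma N_t,$$
*where the $N_t$ are standard Gaussian vectors, independent of each other and of $z$. Suppose that flipping one bit of $z$ always changes $\Phi_t$ by at most $\kappa$ in Euclidean norm, and that $\mu:=\kappa\sqrt T/\sigma\le1$.*

*Let $Q(Y,z)$ be a real function such that, for each fixed $Y$, flipping $z_k$ changes $Q$ by at most $c_k(Y)$, where $\sum_kc_k\le S_1$ and $\sum_kc_k^2\le S_2^2$. Let $X=Q(Y,z)-\mathbb E_{z'}Q(Y,z')$, with $z'$ uniform and independent. Then for every even $q\ge\max\{4,\ln n\}$,*
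$$\Pr\big[|X|>3\sqrt q\,(S_1\mu+S_2)\big]\le e^{-q}.$$

*Proof.* Write $\|\cdot\|_q$ for the $L^q$ norm of a random variable.

**Each bit stays nearly fair.** Let $\pi_k=\Pr[z_k=1\mid Y,z_{-k}]$. Let $z^{(k)}$ be $z$ with bit $k$ flipped, and put $d_t=\Phi_t(Y^{<t},z)-\Phi_t(Y^{<t},z^{(k)})$. The log-likelihood ratio of $Y$ under $z$ and $z^{(k)}$ is $M+V/2$, where
$$M=\sum_t\langle N_t,d_t\rangle/\sigma,\qquad V=\sum_t|d_t|^2/\sigma^2\le\mu^2 .$$
Each $d_t$ is determined before $N_t$ is drawn, so $\mathbb E\,e^{\lambda M-\lambda^2V/2}=1$ for all $\lambda$. Hence $M+\sqrt{\mu^2-V}\,N'$ has law $N(0,\mu^2)$, where $N'$ is a fresh standard Gaussian. Jensen's inequality gives $\|M\|_q\le\mu\sqrt q$.

By Bayes' rule and the $1/4$-Lipschitz property of the logistic function, $|\pi_k-\frac12|\le|M+V/2|/4$. Thus $\|\pi_k-\frac12\|_q\le\frac5{16}\mu\sqrt q$. Since $n^{1/q}\le e$,
$$\Big\|\max_k|\pi_k-\tfrac12|\Big\|_q\le\mu\sqrt q. \tag{4}$$

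**Moments of $X$.** For fixed $Y$, expand $Q(Y,\cdot)$ in martingale differences under the uniform measure. This gives the identity
$$X=\sum_k(z_k-\tfrac12)\,\beta_k,$$
where $\beta_k$ is a function of $(Y,z_1,\dots,z_{k-1})$ and $|\beta_k|\le c_k$. Therefore
$$\mathbb EX^q=\mathbb E\Big[X^{q-1}\sum_k(\pi_k-\tfrac12)\beta_k\Big]+\sum_k\mathbb E\big[(z_k-\pi_k)\beta_kX^{q-1}\big].$$
By (4) and Hölder's inequality, the first term is at most $S_1\mu\sqrt q\,\|X\|_q^{q-1}$.

For the $k$-th summand of the second term, condition on $(Y,z_{-k})$. Let $X_0,X_1$ be the two possible values of $X$, so that $|X_1-X_0|\le c_k$. The conditional expectation is
$$
\begin{aligned}
\pi_k(1-\pi_k)\beta_k\,(X_1^{q-1}-X_0^{q-1})
&\le(q-1)\,c_k^2\,\pi_k(1-\pi_k)\,\frac{X_0^{q-2}+X_1^{q-2}}2\\
&\le q\,c_k^2\;\mathbb E[X^{q-2}\mid Y,z_{-k}].
\end{aligned}
$$
The first inequality uses the convexity of $x^{q-2}$. Summing over $k$ bounds the second term by $qS_2^2\|X\|_q^{q-2}$.

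We obtain $\|X\|_q^2\le S_1\mu\sqrt q\,\|X\|_q+qS_2^2$, and hence $\|X\|_q\le\sqrt q\,(S_1\mu+S_2)$. Markov's inequality for $X^q$ finishes the proof. ∎

*Proof of Theorem 1.*

**An ideal process.** For a diffuse profile, delete the non-contenders from every auction. Let $F_i(z)\in\mathbb R^2$ be the pair of sums, before noise, that the design's formulas give advertiser $i$ in the remaining auctions. These formulas count only treated *rivals*, so they make sense whether or not $i$ is treated. For a profile that is not diffuse, set $F_i=0$.

Deleting non-contenders changes no outcome, because $K\ge2$. The true outcome is obtained from the design's formulas by counting all rivals and replacing $g(a)$ with $\mathbf 1[a=0]$. So for a fixed diffuse profile, Lemma 1 gives
$$\|\mathbb E_{z'}F_i(z')-o_i\|_\infty\le2^{1-\ell}. \tag{5}$$

Flipping $z_k$ leaves $F_k$ unchanged. For $i\ne k$, it changes each coordinate of $F_i$ by at most $4h_{i,k}$. The numbers $h_{i,k}$ are symmetric and satisfy
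$$\sum_{k\ne i}h_{i,k}\le K,\qquad\sum_{k\ne i}h_{i,k}^2\le Kh.$$

In the *ideal process*, all $n$ advertisers follow their policies. Advertiser $i$ receives $Y_i^t=F_i^t(z)+\sigma N_i^t$, where $F^t$ is computed from the current profile. This process has the form required by Lemma 2, with $\kappa^2=32Kh$. By (1), $\sqrt{KhT}=\sigma^2/K$, and so $\mu=\sqrt{32}\,\sigma/K$. The hypothesis $\varepsilon\le1$ gives $\sigma\sqrt\ell\le1/70$, and in particular $3\mu\sqrt\ell<0.01$.

**A good event.** Apply Lemma 2 with $q=\ell$. Each instance of the following statements fails with probability at most $e^{-\ell}$.

1. A coordinate of $F_i^t(z)$ differs from its mean over $z'$ by at most $12\sqrt\ell\,(K\mu+\sqrt{Kh})\le68\sigma\sqrt\ell$. Here $S_1=4K$ and $S_2=4\sqrt{Kh}$.
2. A coordinate of $\sigma N_i^t$ is at most $\sigma\sqrt{2\ell}$ in absolute value. This is the Gaussian tail bound.
3. If good $j$ has $K$ contenders in episode $t$, then at least $\ell+2$ of them are treated. Take $Q$ to be the treated fraction of $C_j$, or zero if $|C_j|<K$. Then $S_1=1$ and $S_2=K^{-1/2}$. The deviation is at most $0.31$, and $0.19K\ge\ell+2$.
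4. The inequality for the metric holds in the ideal process. Take $Q=\frac2n\sum_iz_i\phi_i$, with $S_1=2$ and $S_2=2/\sqrt n$, and note that $6\mu\sqrt\ell\le\varepsilon$.

There are $4nT+mT+1\le6nmT$ instances, so all of them hold with probability at least $1-\delta$. Assume that they do.

**The ideal process is an $\varepsilon$-launch.** Suppose that all reports before episode $t$ are within $\varepsilon$ of the outcomes. Continuing with exact reports would produce an $\varepsilon$-launch, so the profile of episode $t$ is diffuse. Since $\ell\ge\ln(1/h)$, we have $2^{1-\ell}\le2h^{1/4}\le\sigma/40$. By (5) and statements 1 and 2, every error in episode $t$ is at most
$$\sigma/40+68\sigma\sqrt\ell+\sigma\sqrt{2\ell}\le\varepsilon.$$
The claim follows by induction.

**The experiment agrees with it.** Run the ghost design with the same $z$ and the same noise. By induction on the episode, it suffices to check that deleting non-contenders changes no term credited to a treated advertiser $i$. Only goods with more than $K$ positive bids matter, and each of them has at least $\ell+2$ treated contenders.

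If $i$ is not a contender, then $a_{i,j}>\ell$, and $a_{i,j}(s)>\ell$ for all $s<b_{i,j}$. All its terms vanish.

If $i$ is a contender, then so is every rival ranked above it, and $a_{i,j}$ is unchanged. The count $a_{i,j}(s)$ can change only if a non-contender bids more than $s$. In that case all contenders do. The count then exceeds $\ell$ both before and after the deletion, and $g$ vanishes in both cases. ∎

## B Proof of Theorem 2 (Limit on the Horizon)

**A channel.** Let $n\ge1000$ and $w=1/(8(n-1))$. For each ordered pair $(k,i)$ of distinct advertisers, create two goods. Advertiser $i$ has value and bid $w$ on both. Advertiser $k$ has value zero on both, and nobody else bids.

In each episode, $k$ chooses a *signal* $s_k\in\{-1,0,1\}$. It bids $2w$ on $1-s_k$ goods of each pair $(k,i)$, and zero on the rest. Every such profile is $(K,\frac1{n-1})$-diffuse.

Advertiser $i$ wins value $w\sum_{k\ne i}(1+s_k)$. Define its *reading* as eight times its reported value, minus one. In a $0.001$-launch, every reading is within $0.008+2/n\le0.01$ of the mean of all $n$ signals.

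**The policies.** There are $J=\lceil1000n^2\ln n\rceil$ phases of $H=1+\lceil\ln n\rceil$ episodes each. The advertisers share a hidden seed. Independently for each phase $\tau$, it contains:

- a number $\theta_\tau$, uniform on $[-1,1]$;
- signs $x_{k,\tau}$, one per advertiser, that are independent with mean $\theta_\tau$ given $\theta_\tau$;
- independent thresholds, with $u_{\tau,1}$ uniform on $[-1,1]$ and $u_{\tau,2},\dots,u_{\tau,H}$ uniform on $[-\frac12,\frac12]$.

Each advertiser keeps a score, initially zero. It is *active* if the score is at most $\lambda=4\sqrt{J\ln n}$ in absolute value.

In the first episode of phase $\tau$, advertiser $k$ signals $x_{k,\tau}$ if it is active, and $0$ otherwise. After episode $r$ of the phase, it computes the sign of its reading minus $u_{\tau,r}$, with $\operatorname{sign}(0)=1$. For $r<H$ this sign is its next signal. For $r=H$ it is its *verdict*. An active advertiser then adds its verdict times $(x_{k,\tau}-\theta_\tau)$ to its score.

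**Reference scores.** Condition on the randomness of the design and on the treated set $Z$. With probability $1-o(1)$, we have $1\le|Z|\le0.6n$. Fix $i_0\in Z$.

Let $a_\tau$ be the verdict of $i_0$ if the treated advertisers had equal verdicts in every earlier phase. Otherwise let $a_\tau=0$. Define reference scores for all $n$ advertisers by using $a_\tau$ as everybody's verdict, and let $A_\tau$ be the resulting active set at the start of phase $\tau$.

Given the earlier phases, $a_\tau$ is a function only of the current thresholds and of the signs $x_{k,\tau}$ with $k\in Z\cap A_\tau$. We now establish three events, each of probability $1-o(1)$.

*(i) The verdicts have little correlation with $\theta$.* We use the fingerprinting identity (see Bun et al. [2017]). Let $a$ be a function of independent signs $x_k$ with mean $\theta$, and let $f(\theta)=\mathbb E[a\mid\theta]$. Differentiation gives
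$$\mathbb E\Big[a\sum_k(x_k-\theta)\Bigm|\theta\Big]=(1-\theta^2)f'(\theta).$$
For uniform $\theta$, integration by parts shows that the mean of the right side is $\mathbb E[2\theta a]$. Hence the variables
$$a_\tau\sum_{k\in Z\cap A_\tau}(x_{k,\tau}-\theta_\tau)-2\theta_\tau a_\tau$$
are martingale differences, with second moments at most $2n+8$. Their first terms add up to the total reference score of $Z$, which is at most $n(\lambda+2)$. By Chebyshev's inequality, with probability $1-o(1)$,
$$2\sum_\tau\theta_\tau a_\tau\le n(\lambda+2)+n\sqrt J\le6n\sqrt{J\ln n}<0.2J. \tag{6}$$

*(ii) Accurate verdicts would have large correlation.* The reference score of an untreated advertiser is a martingale with increments bounded by 2. By the maximal Azuma inequality, it leaves $[-\lambda,\lambda]$ with probability at most $2/n^2$. So with probability $1-o(1)$, we have $|A_\tau|\ge0.4n$ for all $\tau$. Put
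$$\bar s_\tau=\frac1n\sum_{k\in A_\tau}x_{k,\tau},\qquad W_\tau=\theta_\tau\operatorname{sign}(\bar s_\tau-u_{\tau,1})-2\cdot\mathbf 1\big[|\bar s_\tau-u_{\tau,1}|\le0.01\big].$$
Given the earlier phases, the mean of $W_\tau$ is at least $|A_\tau|/(3n)-0.02$. This exceeds $0.11$ when $|A_\tau|\ge0.4n$. Another application of Azuma's inequality gives, with probability $1-o(1)$,
$$\sum_\tau W_\tau\ge0.1J. \tag{7}$$

*(iii) Every phase has a decisive episode.* Call episode $r\ge2$ *decisive* if $u_{\tau,r}$ differs from the reading of $i_0$ by more than $0.02$. The reading is chosen before this threshold is used. So the episode is decisive with conditional probability at least $0.96$. Some phase lacks a decisive episode with probability at most $J(0.04)^{H-1}=o(1)$.

**No extension exists.** Suppose that the three events hold and that the experiment extends to a $0.001$-launch. In that launch, any two readings in the same episode differ by at most $0.02$. After a decisive episode, all advertisers therefore compute the same sign. A unanimous sign persists to the end of the phase, since later thresholds lie in $[-\frac12,\frac12]$.

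It follows that every verdict in phase $\tau$ equals $a_\tau$, and that the active set of the launch is $A_\tau$. The mean signal in the first episode is thus $\bar s_\tau$. If $|\bar s_\tau-u_{\tau,1}|>0.01$, everybody computes $\operatorname{sign}(\bar s_\tau-u_{\tau,1})$ at once and keeps it. Hence $\theta_\tau a_\tau\ge W_\tau$ in every phase, which contradicts (6) and (7). ∎

## C Proof of Theorem 3 (First Price Equilibrium Revenue)

We show that prices approach $p^*$ on average in *every* $\varepsilon$-launch. Ignore goods that nobody values. Fix an episode with prices $p_j$ and true payments $P_i$, and let $\theta_i^*=\ln\alpha_i^*$. Diffuseness gives $P_i\le1$.

The current winner $k$ of good $j$ satisfies $\theta_k-\theta_k^*\ge\ln(p_j/p_j^*)$. Every equilibrium winner $i$ of that good satisfies $\theta_i-\theta_i^*\le\ln(p_j/p_j^*)$. The equilibrium conditions also give $(P_i^*-B_i)(\theta_i-\theta_i^*)\ge0$. Therefore
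$$\sum_i(P_i-B_i)(\theta_i-\theta_i^*)\ge\sum_i(P_i-P_i^*)(\theta_i-\theta_i^*)\ge\sum_j(p_j-p_j^*)\ln\frac{p_j}{p_j^*}.$$
Now use $(x-y)\ln(x/y)\ge2(x-y)^2/(x+y)$, the Cauchy–Schwarz inequality, and $\sum_j(p_j+p_j^*)\le2n$. This gives
$$\sum_i(P_i-B_i)(\theta_i-\theta_i^*)\ge\frac1n\Big(\sum_j|p_j-p_j^*|\Big)^2. \tag{8}$$

We bound the left side as in online gradient descent [Zinkevich, 2003]. Let $\gamma=D/\sqrt T$. Since $|\hat P_i^t-B_i|\le2$ and $\theta_i^*\in[-D,0]$,
$$(\theta_i^{t+1}-\theta_i^*)^2\le(\theta_i^t-\theta_i^*)^2-2\gamma(\hat P_i^t-B_i)(\theta_i^t-\theta_i^*)+4\gamma^2 .$$
Summing over $t$ and using $|\hat P_i^t-P_i^t|\le\varepsilon$, we get
$$\frac1T\sum_t(P_i^t-B_i)(\theta_i^t-\theta_i^*)\le D\big(\varepsilon+3/\sqrt T\big).$$
By (8) and Jensen's inequality, the average revenue of the launch is within $n\sqrt{D(\varepsilon+3/\sqrt T)}$ of $R^*$.

Finally, apply Theorem 1 with $\phi_i=\frac1{2T}\sum_t\hat P_i^t$, clipped to $[-1,1]$. No clipping occurs in an $\varepsilon$-launch. So $\hat R$ is within $2n(\varepsilon+6\sqrt{\ell/n})$ of $\frac1T\sum_{t,i}\hat P_i^t$. That quantity is within $n\varepsilon$ of the average revenue. Adding the three errors proves the theorem. ∎

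## D Proof of Theorem 4 (Second Price Equilibrium Revenue)

**The market.** There are $d$ *gates*, $d$ *anchors* and $N=38d+1$ *sources*, so $n=40d+1$. The treatment scales the values of source $k$ by $t_k\in\{0.99,1.01\}$ and leaves everybody else unchanged. The goods are as follows, with blank entries equal to zero.

| Good | One for each | Gate's value | Anchor's value | Source's value |
|---|---|---|---|---|
| input | gate and source $k$ | $4/N$ | | $t_k/N$ |
| sink | gate and anchor | $1/d$ | $2/(3d)$ | |
| output | gate and anchor | $1/d$ | $2/d$ | |
| private | anchor | | $3$ | |
| private | source $k$ | | | $t_k$ |

For multipliers in $[1,3]$, each advertiser contends for total weight at most 21, and any two for at most $9/d$ in common. Dividing all values by 21 therefore makes every profile $(K,1/d)$-diffuse. We compute without this scaling.

**Equilibria.** A source bids less than $4/N$ on its inputs and wins only its private good. Its constraint is slack, so its multiplier is 3. An anchor's payments exceed its values by at most $4/3$ on sinks and at most $1$ on outputs. Its private good is worth 3, so its multiplier is also 3.

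Let $\bar t$ be the mean of the $t_k$. A gate wins all its inputs, with surplus $4-3\bar t>0$, and wins no output. Its sinks have total value 1 and total price 2.

- If $\bar t<1$, its constraint is slack even when it wins every sink. Its multiplier is 3.
- If $\bar t>1$, a multiplier above 2 violates its constraint, and a multiplier below 2 leaves the constraint slack. Its multiplier is 2.

If $\alpha$ is the common multiplier of the gates, the revenue is $d(3\bar t+2+\alpha)$.

**Indistinguishability.** Let $a=(N+1)/2$. Toss a fair coin. According to the result, give the factor $1.01$ to a uniformly random set of either $a$ or $a-1$ sources, and $0.99$ to the rest. The revenue is $(7+o(1))d$ in the first case and $(8+o(1))d$ in the second. An estimate within 5% therefore determines the coin.

A procedure that inspects at most $0.9n$ advertisers sees at most $s=\lfloor0.95N\rfloor$ sources, and we may show it exactly $s$. By symmetry, their factors form a sample without replacement, however the sources are chosen. If $x$ of them equal $1.01$, the likelihood ratio of the two cases is
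$$\binom{N-s}{a-x}\Big/\binom{N-s}{a-1-x}=\frac{a-(s-x)}{a-x}.$$
In either case $x$ has mean $s/2+O(1)$ and variance $O(N)$, while $a-s/2\ge N/40$. The ratio therefore tends to one in probability. The total variation distance between the two cases tends to zero, and the coin cannot be guessed with probability above $1/2+o(1)$. ∎
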